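# On Gradient-Based Learning in Continuous Games with Arbitrary Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Mazumdar, Ratliff and Sastry stated that gradient play with constant, player-specific learning rates avoids strict saddle points from almost every initial point. We let the rates vary arbitrarily within a bounded set $K$ and characterize the critical points that are avoided. The condition is that no finite product of update matrices, formed from rates in $K$ and nearby game Jacobians, is a contraction. When it holds, avoidance follows for $C^2$ costs, every schedule in $K$, and every sequence of additive gradient errors. When it fails, some game with the same Jacobian converges to the point from an open set, under a schedule in $K$ and summable errors. We assume no invariant splitting, no bound on ratios of rates, and no decay condition. As a consequence, generic potential games avoid all strict saddles under every schedule with a standard step-size bound. We also show that the original statement needs correction when the rates are unequal.

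## 1. Introduction

Learning agents that share an environment rarely share an optimizer. Each has its own learning rate, changes it on its own timetable, and may skip updates altogether. It is therefore useful to have guarantees that hold whatever those timetables are.

Our starting point is the main theorem of Mazumdar, Ratliff and Sastry [1, §4.1]. It concerns $C^2$ costs with game Jacobian bounded by $L$, and constant rates $\gamma_i<1/L$. It states that the initial points from which gradient play converges to a strict saddle form a null set. The proof splits the space into unstable and center-stable directions. Once players change their rates independently, the linearized updates generally preserve no common splitting. This raises two questions.

**Q1.** *Which critical points are avoided under every schedule the players might use?*

**Q2.** *Are all strict saddles among them?*

We answer Q1 with a condition on the Jacobian that is necessary and sufficient when gradient errors are allowed. The answer to Q2 is yes in generic potential games and no in general-sum games.

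### 1.1 Related Work

Avoidance with a constant step follows from the center-stable manifold theorem [2, 3]. Panageas, Piliouras and Wang [4] treat vanishing steps.

The closest recent result is the non-autonomous center-stable set theorem of Muşat and Boumal [5]. It allows non-isolated saddles and needs no global Lipschitz bound, but all linearizations must preserve the same splitting. Their Remark 2.7 shows that this hypothesis cannot simply be deleted. Qiu, Ma, Milzarek and Zhang [6] prove stochastic avoidance without noise excitation, for one vanishing step size shared by all coordinates. Chen, Li and Li [7] treat coordinate descent with independent uniform coordinate choices at nondegenerate saddles.

It is well known that ratios of rates affect stability [8, 9, 10]. In zero-sum games, a large constant ratio selects local minimax points [11, 12].

### 1.2 Contributions and Organization

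Section 2 sets up the model. Section 3 introduces our condition, shows that it is equivalent to a uniform lower bound on a determinant, and verifies it in three classes of games. Section 4 gives the main result, Theorem 6, and its consequences. Section 5 gives examples of strict saddles that attract. Section 6 discusses the origins of the method and what remains open. Full proofs are in Appendix A.

## 2. Preliminaries

There are $n$ players. Player $i$ chooses $x_i\in\mathbb R^{m_i}$ and has cost $f_i\in C^2(X)$, where $X\subset\mathbb R^m$ is open and $m=\sum_i m_i$. Put $\omega=(D_1f_1,\dots,D_nf_n)$. The zeros of $\omega$ are the *critical points*, and they include all local Nash equilibria. A critical point is a *strict saddle* if $D\omega$ has an eigenvalue with negative real part there. This includes the strict saddles of [1]. Norms are Euclidean unless stated otherwise, and $\rho$ denotes spectral radius.

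A *profile* is a vector $\gamma\in[0,\infty)^n$, with associated matrix $\Gamma=\operatorname{diag}(\gamma_1I_{m_1},\dots,\gamma_nI_{m_n})$. Let $P_i$ be the projection onto player $i$'s coordinates. We study

$$x_{t+1}=g_t(x_t):=x_t-\Gamma_t\big(\omega(x_t)+w_t\big).\tag{1}$$

The schedule $(\gamma_t)$ and the errors $(w_t)$ do not depend on $x_0$. Exact gradient play is the case $w_t=0$. A set is *avoided* if the initial points whose iterates remain in $X$ and converge to a point of that set have Lebesgue measure zero.

Throughout, $K$ is a bounded set of profiles such that each player $i$ has a positive rate in some profile $\gamma^i\in K$. A schedule is *in $K$* if $\gamma_t\in K$ for all large $t$. For example, $K=[0,\bar\gamma]^n$ permits vanishing steps, separated timescales and arbitrary update orders.

We work in any one of three classes of games. Each has a linear space $\mathcal V$ of possible Jacobians.

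- For general-sum games, $\mathcal V$ consists of the matrices with symmetric diagonal blocks.
- For two-player zero-sum games, $\mathcal V=\{\Sigma H:H=H^\top\}$, where $\Sigma=\operatorname{diag}(I_{m_1},-I_{m_2})$.
- For potential games, where $\omega=\nabla\phi$, $\mathcal V$ consists of the symmetric matrices.

Set $\Sigma=I$ in the first and third cases. Then $\mathcal V$ always contains $\Sigma H$ for symmetric $H$. It is also preserved by $E\mapsto DED$ whenever $D=\sum_i d_iP_i$.

## 3. Linking Games and Matrix Products

**Definition 1.** For $J\in\mathcal V$ and $\varepsilon>0$, let $S_\varepsilon(J)$ be the set of products

$$(I-\Gamma_{N-1}J_{N-1})\cdots(I-\Gamma_0J_0),\qquad N\ge0,\quad \gamma_t\in K,\quad J_t\in\mathcal V,\quad \|J_t-J\|<\varepsilon .$$

The matrix $J$ is *$K$-unstable* if, for some $\varepsilon>0$, every $M\in S_\varepsilon(J)$ has $\rho(M)\ge1$. A critical point is $K$-unstable if its Jacobian is.

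The definition rules out stabilizing periodic schedules for nearby linear systems. It identifies no expanding direction. The next proposition extracts a single certificate that works for all products.

**Proposition 2.** *$J$ is $K$-unstable if and only if there are $\varepsilon>0$, an integer $1\le\ell\le m$, and matrices $U\in\mathbb R^{\ell\times m}$, $V\in\mathbb R^{m\times\ell}$ such that*

$$|\det(UMV)|\ge1\qquad\text{for all }M\in S_\varepsilon(J).\tag{2}$$

The following three propositions hold in every class that contains $J$.

### 3.1 General-Sum Games

When the rates or their ratios are nearly fixed, one eigenvalue computation suffices.

**Proposition 3.** *Let $\gamma^*$ be a profile. For small $\delta>0$, $J$ is $K$-unstable in each of these cases:*

*(a) $\rho(I-\Gamma^*J)>1$ and $K=\{\gamma\ge0:\|\gamma-\gamma^*\|\le\delta\}$;*

*(b) $\Gamma^*J$ has an eigenvalue with negative real part and $K=\{\theta\gamma:0\le\theta\le\delta,\ \gamma\ge0,\ \|\gamma-\gamma^*\|\le\delta\}$.*

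### 3.2 Zero-Sum Games

The next criterion detects instability on the slower of two timescales. We apply it to zero-sum games, although it holds for any two players.

**Proposition 4.** *Suppose $J_{22}\succ0$ and $J_{11}-J_{12}J_{22}^{-1}J_{21}$ has an eigenvalue with negative real part. For small $\delta>0$, $J$ is $K$-unstable for $K=\{\gamma:0\le\gamma_1\le\delta\gamma_2\le\delta^2\}$.*

### 3.3 Potential Games

Call $J$ *block-nondegenerate* if $(J_{ij})_{i,j\in\mathcal I}$ is invertible for every nonempty set $\mathcal I$ of players.

**Proposition 5.** *Let $J$ be symmetric and block-nondegenerate, with a negative eigenvalue. If $0<\bar\gamma<2/\|J\|$, then $J$ is $K$-unstable for $K=[0,\bar\gamma]^n$.*

### 3.4 Main Takeaways

Instability depends on the Jacobian and the permitted rates together. Inequality (2) expresses it by saying that a certain projected $\ell$-dimensional volume never collapses. No growth rate is required, so the condition remains useful when rates vanish or players sit out.

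## 4. Convergence of Gradient-Based Learning

### 4.1 Deterministic Setting

As in [5], we need the updates not to collapse a set of positive measure in finitely many steps.

**Assumption 1.** For every $t$, $\det(I-\Gamma_tD\omega(x))\ne0$ for almost every $x\in X$.

This follows from the assumption in [1] that $\|D\omega\|\le L$ and all rates are below $1/L$.

**Theorem 6.** *Fix $K$ and one of the three classes of games.*

*(i) For every game in the class, every schedule in $K$ satisfying Assumption 1, and every error sequence, the set of $K$-unstable critical points is avoided.*

*(ii) Suppose $J\in\mathcal V$ is not $K$-unstable, and let $\delta>0$. Then there exist*

- *a $C^2$ game on $\mathbb R^m$ in the class, with $\omega(0)=0$, $D\omega(0)=J$ and $\sup_x\|D\omega(x)-J\|\le\delta$,*
- *a schedule with values in $K$ and $\sum_t\gamma_{i,t}=\infty$ for every $i$, and*
- *errors with $\sum_t\|w_t\|<\infty$,*

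*such that (1) converges to $0$ from a nonempty open set.*

If $K\subset[0,\bar\gamma]^n$, $\bar\gamma\|J\|<1$ and $\delta$ is small, the example in (ii) satisfies Assumption 1. In this range, $K$-instability is therefore the weakest condition on the Jacobian for which (i) holds.

*Proof sketch.* Near a $K$-unstable point, differences of trajectories evolve by matrices in $S_\varepsilon(J)$. Slice the initial points by planes parallel to the range of $V$. By (2), running the dynamics and then applying $U$ is injective on each slice and does not decrease volume. A subset of positive volume therefore cannot converge to a point. To handle a continuum of limits, we append auxiliary steps that obey (2) and shrink the critical set. For (ii), we place contracting products along a sequence that tends to zero polynomially, while the products decay faster. ∎

**Corollary 7.** *Under Assumption 1, and for any errors, the following critical points are avoided.*

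*(a) If $\gamma_t\to\gamma^*$: those with $\rho(I-\Gamma^*D\omega)>1$.*

*(b) If $\gamma_t=\theta_t\hat\gamma_t$, with $0\le\theta_t\to0$ and profiles $\hat\gamma_t\to\gamma^*$: those where $\Gamma^*D\omega$ has an eigenvalue with negative real part.*

*(c) In a zero-sum game $(f,-f)$ with $0<\gamma_{2,t}\to0$ and $\gamma_{1,t}/\gamma_{2,t}\to0$: those where $D^2f$ and $D_2^2f$ are invertible, except strict local minimax points.*

Here a strict local minimax point is one where $D_2^2f\prec0$ and its Schur complement in $D^2f$ is positive definite.

**Corollary 8.** *Consider a potential game with $\|D\omega\|\le L$, and let $0<\bar\gamma<1/L$. For every schedule with values in $[0,\bar\gamma]^n$ and every error sequence, the strict saddles with block-nondegenerate Jacobian are avoided.*

*Moreover, for any $\phi\in C^2(X)$ and almost every $(\lambda,b)\in\mathbb R\times\mathbb R^m$, the Hessian of $\phi(x)+\frac\lambda2\|x\|^2+b^\top x$ is block-nondegenerate at all its critical points.*

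#### 4.1.1 Implications and Interpretation

With equal constant rates, Corollary 7(a) recovers the theorem of [1], without convexity or invariance of $X$. With unequal rates it supplies the correct hypothesis; Example 10 shows that a change is necessary. Theorem 6 and Corollary 8 go beyond the common-splitting setting of [5]. In particular, Corollary 8 covers block coordinate gradient descent in any order, with arbitrarily long gaps between a block's updates.

The avoidance statements include exact gradients, whereas the general converse uses errors. If some product with all $J_t=J$ has spectral radius below one, errors are unnecessary. Repeating its schedule periodically makes the point locally attracting in every game with Jacobian $J$, by linearization of the period map.

### 4.2 Stochastic Setting

**Corollary 9.** *Let $(\gamma_t,w_t)_{t\ge0}$ be a random sequence whose schedule is almost surely in $K$ and satisfies Assumption 1. If $x_0$ is independent of this sequence and has a density, then (1) converges to a $K$-unstable critical point with probability zero.*

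No moment, mean-zero or excitation condition is needed, and the players' rates may differ. This complements the stochastic results in [1, 6], which allow state-dependent noise but use a common rate.

## 5. Strict Saddles That Attract

Each example has three players with scalar actions. In this case every matrix $J$ is the Jacobian of a quadratic game, and the origin is a strict Nash equilibrium if the diagonal of $J$ is positive.

**Example 10 (unequal constant rates).** Let $f_i=\frac12x_i^2+3x_ix_{i+1}$, with indices modulo 3. The eigenvalues of $J$ are $4$ and $-\frac12\pm\frac{3\sqrt3}2\mathrm i$, so the origin is a strict saddle in the sense of [1]. For $\gamma=(1,1,12)$,

$$\det(sI+\Gamma J)=s^3+14s^2+25s+336 .$$

Since $14\cdot25>336$, the Routh–Hurwitz test shows that all eigenvalues of $\Gamma J$ have positive real part. With rates $\theta\gamma$ and small $\theta>0$, exact gradient play converges to the origin from every point.

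The theorem of [1] therefore fails as printed for unequal rates. Its proof infers an expanding eigenvalue of $I-\Gamma J$ from the spectrum of $J$. That inference is valid for equal rates.

**Example 11 (constant rates do not decide).** Let

$$J=\begin{pmatrix}1&2&-4\\-1&1&0\\0&-1&1\end{pmatrix}.$$

Since $\det J=-1$, the matrix $\Gamma J$ has a negative eigenvalue for every positive profile. So no constant positive rates stabilize this Nash equilibrium. However, best responses in the order $3,1,2,1,2,3$ give

$$(x_1,u,x_3)\mapsto(x_1,u,u)\mapsto(2u,u,u)\mapsto(2u,2u,u)\mapsto(0,2u,u)\mapsto(0,0,u)\mapsto0 .$$

For $0<\theta<1$, the powers of $I-\theta P_iJ$ converge to the best-response matrix $I-P_iJ$. Hence some finite sequence of gradient steps is a contraction. It remains one when the zero rates are replaced by small positive rates. Thus a periodic schedule with rates in $(0,\theta]$ makes the origin globally attracting.

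**Example 12 (nearby Jacobians matter).** Let

$$J=\begin{pmatrix}-1/8&0&0\\0&1/8&1\\0&-1&1/8\end{pmatrix},\qquad K=\{(\theta,\theta,\theta),(\tfrac12,\tfrac12,\tfrac12)\},$$

where $\theta>0$ is small enough that $A=I-\theta J$ has determinant in $(0,1)$. Every linearized step expands the first coordinate. Nevertheless, $J$ is not $K$-unstable.

Indeed, $I-J/2=\frac{17}{16}O$ for a rotation $O$. Given $R\in SO(3)$, write $RO^{-N}=R_1^N$ with $\|R_1-I\|\le\pi/N$. Then $R$ is the product, from left to right, of the matrices $O^{-j}R_1O^{j+1}$ for $0\le j<N$, all close to $O$. For each $\varepsilon$, a large $N$ therefore gives $(17/16)^NSO(3)\subset S_\varepsilon(J)$. Identity (3) below, with $G=A^j$, now puts $(17/16)^{4N}(\det A)^jI$ in $S_\varepsilon(J)$. This is a contraction for large $j$, so Theorem 6(ii) applies.

## 6. Discussion and Future Directions

### 6.1 Links with Prior Work

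The alternative between contraction after perturbation and volume growth comes from smooth dynamics, notably Bonatti, Díaz and Pujals [13]. Bochi and Morris [14, Theorem 3] use it to compute the lower limit of the lower spectral radius under perturbation of a compact set of invertible matrices. Theirs is the closest linear result to Proposition 2, and Example 12 adapts their Example 1.1. We borrow from these works the device of inserting rotations to equalize singular values. Semigroups with interior are also studied by San Martin and Tonelli [15].

Our perturbations shrink with each player's rate and respect the class of games. The matrices may approach the identity or be singular. We therefore prove the uniform bound (2) directly.

The construction in Theorem 6(ii) is a version of Franks' lemma [16]. The countable covering in (i) follows [3]. The cone arguments for Propositions 3 and 4 are standard. The induction in Lemma 15 is in the spirit of Meshulam's work on products of affine projections [17].

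### 6.2 Open Questions

We have not proved Theorem 6(ii) with $w_t=0$ in full generality. We also characterize avoidance over all schedules in $K$, and a particular schedule may avoid more points. Rates that adapt to the trajectory are outside our model. Finally, it would be useful to decide $K$-instability algorithmically for general $J$.

## Appendix A. Proofs of the Main Results

### A.1 Proofs on Links Between Games and Matrix Products

**Lemma 13.** *$S_\varepsilon(J)$ has nonempty interior in $\mathbb R^{m\times m}$.*

*Proof.* Run through the profiles $\gamma^1,\dots,\gamma^n$ three times. The resulting product is a polynomial map $\mathcal V^{3n}\to\mathbb R^{m\times m}$ of the Jacobians $J_t$. Take $J_t=0$ in the first and third passes. In the second pass, choose diagonal $J_t$ so that the product is $D=\operatorname{diag}(1,2,\dots,m)$. At this point, the image of the derivative contains $\Gamma^iED$ and $D\Gamma^iE$ for every $i$ and every $E\in\mathcal V$.

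Let $E_{ab}$ be the matrix units. Suppose coordinate $a$ belongs to player $i$, and take $E=\Sigma(E_{ab}+E_{ba})$. For $a=b$, we obtain $E_{aa}$ in the image. For $a\ne b$, write $\Gamma^iE=\alpha E_{ab}+\beta E_{ba}$, with $\alpha\neq0$. Then

$$b\,\Gamma^iED-a\,D\Gamma^iE=\alpha(b^2-a^2)E_{ab}.$$

The derivative is thus onto. One of its maximal minors is a nonzero polynomial, so it is nonzero at some point where all $\|J_t-J\|<\varepsilon$. The map is open near that point. ∎

**Lemma 14.** *Let $S\subset GL_m(\mathbb R)$ be nonempty, open and closed under multiplication, with $\rho\ge1$ on $S$. Then for some $\ell\ge1$ and some basis, the upper-left $\ell\times\ell$ minor is bounded away from zero in absolute value on $S$.*

*Proof.* Let $\ell$ be the largest number of eigenvalues of maximal modulus, counted with algebraic multiplicity, of any element of $S$. Choose an element attaining $\ell$.

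After division by its spectral radius, its restriction to the corresponding invariant subspace is similar to a direct sum of companion matrices with all roots on the unit circle. The polynomial of each block can be approximated by real polynomials whose roots are distinct roots of unity: move nonreal roots in conjugate pairs, and split pairs of equal roots $\pm1$ into conjugate pairs. Make such a perturbation within $S$ and take a power. In a suitable basis, which we now use, we obtain

$$h=r\begin{pmatrix}I_\ell&0\\0&B\end{pmatrix}\in S,\qquad r\ge1,\quad\rho(B)<1 .$$

If $\ell=m$, the lower blocks are absent and only the first conclusion of Step 2 is needed.

**Step 1.** *If $\begin{pmatrix}aI_\ell&*\\0&W\end{pmatrix}\in S$, then $\rho(W)<|a|$.*

The matrices $W/a$ arising this way form an open semigroup $T$ containing $B$. By maximality of $\ell$, none has spectral radius $1$. Suppose $u\in T$ has $\rho(u)>1$.

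Choose $\eta\in(0,1)$ such that $sB(I+E)\in T$ for $s\in[1-\eta,1]$ and $\|E\|\le\eta$. Choose $N\ge1$ with $(1-\eta)^{-N}>m\|u\|/\eta$, and put $u_j=u^jB^N$. For fixed $j$, the matrices $s^Nu_j(I+E)$ form a connected subset of $T$. There are therefore two alternatives.

- All have $\rho<1$. Taking $s=1$ and both signs of $E$ gives $|\operatorname{tr}(u_jE)|\le m$ for $\|E\|\le\eta$. Hence $\|u_j\|\le m/\eta$.
- All have $\rho>1$. Taking $s=1-\eta$ and $E=0$ gives $\|u_j\|>m\|u\|/\eta$.

The first holds at $j=0$. Since $\|u_{j+1}\|\le\|u\|\|u_j\|$, it holds for every $j$. As $B$ is invertible, the powers of $u$ are bounded, a contradiction.

**Step 2.** *There is $C$ such that every $k=\begin{pmatrix}G&*\\0&W\end{pmatrix}\in S$ satisfies $|\det G|\ge1/C$ and $\|W\|^\ell\le C|\det G|$.*

Every rotation has an $N$th root within $\pi/N$ of the identity. Multiplying $N$ perturbations of $h$, for a fixed large $N$, shows that $r^N\operatorname{diag}(R,B')\in S$ for all $R\in SO(\ell)$ and all $B'$ in some ball $\mathcal N$ around $B^N$.

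Write $G=O_1\Lambda O_2$, with $O_1,O_2\in SO(\ell)$ and $\Lambda$ real diagonal. Every cyclic shift of the diagonal of $\Lambda$ is obtained by conjugating with a signed permutation in $SO(\ell)$. The product of the $\ell$ shifts is $(\det G)I$. So there are rotations with

$$R_0GR_1G\cdots GR_\ell=(\det G)I.\tag{3}$$

Interleave $\ell$ copies of $k$ with the matrices $r^N\operatorname{diag}(R_j,B_j)$, where $B_j\in\mathcal N$. Applying Step 1 and $\rho\ge1$ to the product gives

$$r^{N(\ell+1)}|\det G|\ge1,\qquad|\operatorname{tr}(B_0WB_1W\cdots WB_\ell)|\le m|\det G| .$$

The trace is multilinear in the $B_j$. Taking differences in each variable bounds it by $C|\det G|$ whenever all $\|B_j\|\le1$. Choose unit vectors with $Wv=\|W\|v'$, and set $B_0=I$ and $B_j=vv'^\top$ for $j\ge1$. The trace is then $\|W\|^\ell$.

**Step 3.** *Reduction to triangular matrices.*

Put $L(Z)=\begin{pmatrix}I&0\\-Z&I\end{pmatrix}$. Choose $\delta>0$ such that $hL(Z)$ and $hL(Z)^\top$ lie in $S$ for $\|Z\|\le\delta$.

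Suppose $M\in S$ has invertible upper-left block $G$, and write its first $\ell$ columns as $\binom{G}{ZG}$. Let $j\ge0$ be least with $\|B^jZ\|\le\delta$. Then

$$k=hL(B^jZ)h^jM=h^{j+1}L(Z)M$$

lies in $S$ and is block upper triangular. Its upper-left block is $r^{j+1}G$, and its lower block row is $r^{j+1}B^{j+1}(-Z\ \ I)M$. Step 2 gives

$$|\det G|\ge r^{-\ell(j+1)}/C,\qquad\|B^{j+1}Z\|^\ell\le C\|M^{-1}\|^\ell|\det G|.\tag{4}$$

Suppose some $M_*\in S$ has singular upper-left block. Approach it by matrices $M\in S$ with invertible $G$. The first $\ell$ columns of $M_*$ are independent, so $\|Z\|\to\infty$. Eventually $j\ge1$, and minimality gives $\|B^{j+1}Z\|\ge\delta/\|B^{-1}\|^2$. This contradicts (4), because $\det G\to0$ and $M^{-1}$ stays bounded.

Thus $G$ is invertible for every $M\in S$. Applying this to $hL(Y)^\top M$ shows that $I-Y^\top Z$ is invertible whenever $\|Y\|\le\delta$. If $\|Z\|\ge1/\delta$, the choice $Y=Z/\|Z\|^2$ violates this. Hence $\|Z\|<1/\delta$, and $j$ is bounded independently of $M$. The first inequality in (4) completes the proof. ∎

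*Proof of Proposition 2.* If $\rho(M)<1$, high powers of $M$ violate (2).

Conversely, suppose $\rho\ge1$ on $S_\varepsilon(J)$. Let $S$ be its set of invertible interior points, which is nonempty by Lemma 13. For invertible $M\in S_\varepsilon(J)$ we have $SM\subset S$, so Lemma 14 applies to $S$. It gives $U_0,V$ and $c>0$ with $|\det(U_0MV)|\ge c$ on $S$.

Fix $h\in S$. Then $|\det(U_0hMV)|\ge c$ for all invertible $M\in S_\varepsilon(J)$. These are dense in $S_\varepsilon(J)$, because $J'\mapsto\det(I-\Gamma J')$ is a nonzero polynomial on $\mathcal V$. The bound extends by continuity. Take $U=c^{-1/\ell}U_0h$. ∎

For Propositions 3–5, it suffices to bound the norms of all products below by a positive constant, since this excludes $\rho(M)<1$.

*Proof of Proposition 3.* Put $A=\Gamma^*J$. Split $\mathbb R^m=E^u\oplus E^c$ into $A$-invariant subspaces. Here $E^u$ corresponds to the eigenvalues with $|1-\lambda|>1$ in (a), and $\operatorname{Re}\lambda<0$ in (b). There are $a>0$ and adapted norms such that

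$$|(I-\theta A)v^u|\ge(1+3a\theta)|v^u|,\qquad|(I-\theta A)v^c|\le(1+a\theta)|v^c|.\tag{5}$$

This holds for $\theta=1$ in (a), and for all small $\theta\ge0$ in (b).

Use the maximum of the two norms. For small $\delta$ and $\varepsilon$, each factor differs from the corresponding $I-\theta A$ by at most $a\theta$. If $|v^c|\le|v^u|$, the image $v_+$ therefore satisfies

$$|v_+^u|\ge(1+2a\theta)|v^u|\ge|v_+^c|.$$

This cone is invariant, and the norm never decreases on it. ∎

*Proof of Proposition 4.* Let $A$ be the Schur complement in the statement. In the coordinates $p=v_1$ and $z=v_2+J_{22}^{-1}J_{21}v_1$, each factor acts by

$$p_+=(I-\gamma_1A)p-\gamma_1J_{12}z+O(\varepsilon\gamma_1\|v\|),$$

$$z_+=(I-\gamma_2J_{22})z+O\big((\varepsilon+\delta)\gamma_2\|v\|\big).$$

Split $p$ and choose norms as in case (b) of (5). Give $z$ a multiple of the Euclidean norm large enough that $|J_{12}z|\le a|z|/2$.

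Suppose $\max(|p^c|,|z|)\le|p^u|$. For small $\varepsilon$ and $\delta$, we have $|p_+^u|\ge(1+2a\gamma_1)|p^u|\ge|p_+^c|$ and

$$|z_+|\le\big(1-\gamma_2\lambda_{\min}(J_{22})+O((\varepsilon+\delta)\gamma_2)\big)|p^u|\le|p^u| .$$

Again the cone is invariant and $|p^u|$ never decreases. ∎

Proposition 5 needs an energy estimate that is uniform in the number of steps.

**Lemma 15.** *Let $H$ be symmetric and block-nondegenerate, with $\bar\gamma\|H\|<2$. There is $C>0$ with the following property. For any $b$, put $Q(v)=\frac12v^\top Hv+b^\top v$. If*

$$v_{t+1}=v_t-\Gamma_t(Hv_t+b+e_t),\qquad\gamma_t\in[0,\bar\gamma]^n,\quad\|e_t\|\le\eta\quad(0\le t<T),$$

*where $\eta>0$, then $Q(v_T)-Q(v_0)\le C\eta^2-\eta\|v_T-v_0\|$.*

*Proof.* We induct on $n$, the case of no players being trivial. It suffices to prove $Q(v_T)-Q(v_0)\le C_0\eta^2$. Indeed, replace $b$ by $b+\eta u$ and $e_t$ by $e_t-\eta u$, where $u$ is a unit vector along $v_T-v_0$. This gives the stated bound with $C=4C_0$. By translation and scaling, assume $b=0$ and $\eta=1$.

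Put $\kappa=1/\bar\gamma-\|H\|/2>0$. A step $\Delta=v_{t+1}-v_t$ satisfies $(Hv_t+e_t)^\top\Delta\le-\|\Delta\|^2/\bar\gamma$. Therefore

$$Q(v_{t+1})-Q(v_t)\le\|\Delta\|-\kappa\|\Delta\|^2\le1/\kappa-\|\Delta\|.\tag{6}$$

Let $C'$ be a constant valid for all subsystems of $n-1$ players, and set $D=2C'+1/\kappa$. We claim that for sufficiently large $R$,

$$Q(v_t)-Q(v_s)\le2C'-\|v_t-v_s\|\tag{7}$$

whenever $\|Hv_s\|\ge R$ and $v_s,\dots,v_t$ all lie within distance $D$ of $v_s$.

Put $y=Hv_s$, and choose a player $j$ with $\|y_j\|\ge R/\sqrt n$. Let $d$ be the length of that player's path from time $s$ to time $t$, and put $\xi=v_t-v_s$. Each vector $(Hv_\tau+e_\tau)_j$ in this period is within $\|H\|D+1$ of $y_j$. For large $R$, it makes an angle of at most $\pi/3$ with $y_j$. Hence

$$y_j^\top\xi_j\le-\|y_j\|d/2,\qquad d\le2D .$$

The other players follow the recursion for $Q$ with player $j$ frozen at time $s$, with errors at most $1+\|H\|d$. By induction, their displacement changes this frozen function by at most

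$$C'(1+\|H\|d)^2-\|\xi_{-j}\|\le2C'+4C'\|H\|^2Dd-\|\xi_{-j}\| .$$

Moving player $j$ by $\xi_j$ afterwards changes $Q$ by at most $-Rd/(2\sqrt n)+\|H\|Dd$. For large $R$, the sum is at most $2C'-\|\xi_{-j}\|-d$. This proves (7).

By (6) and (7), a path starting in $\{\|Hv\|\ge R\}$ has not increased $Q$ when it first moves farther than $D$ from its start. Consider a stretch whose points, except possibly the last, lie in that region. Cutting at successive exits shows that $Q$ increases by at most $2C'$ over the stretch.

On $\{\|Hv\|<R\}$, the oscillation of $Q$ is at most $\|H^{-1}\|R^2$. Split the full path at its first and last visits to this set, if there are any. Use (6) for the step after the last visit. The total increase is at most $4C'+1/\kappa+\|H^{-1}\|R^2$. ∎

*Proof of Proposition 5.* Apply Lemma 15 with $H=J$ and $b=0$. Choose a unit vector $v_0$ with $Q(v_0)=-\mu<0$, and put $\varepsilon=\min(\mu,1/(4C))$.

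Let $v_{t+1}=(I-\Gamma_tJ_t)v_t$ for $t<T$, where $\|J_t-J\|<\varepsilon$. Let $R=\max_{t\le T}\|v_t\|$ be attained at time $s$. The errors $(J_t-J)v_t$ have norm at most $\varepsilon R$. Applying the lemma on $[0,s]$ and $[s,T]$ gives

$$Q(v_T)\le-\mu+2C\varepsilon^2R^2-\varepsilon R(R-1)\le-\mu+\varepsilon(R-R^2/2)\le-\mu/2 .$$

Thus $\|v_T\|^2\ge\mu/\|J\|$ for every product. ∎

### A.2 Proofs for the Deterministic and Stochastic Settings

*Proof of Theorem 6(i).* Fix a $K$-unstable critical point, translated to $0$, with Jacobian $J$. Take $\varepsilon,\ell,U,V$ from Proposition 2. Choose $R>0$ such that the open ball $B$ of radius $2R$ lies in $X$ and $\|D\omega-J\|<\varepsilon/2$ on $B$. Let $Z$ be the compact set of critical points of norm at most $R$.

Call a $C^1$ map $\Psi$ on an open set *admissible* if, for all $x,y$ in its domain,

$$D\Psi(x)\in S_\varepsilon(J),\qquad\Psi(x)-\Psi(y)\in S_\varepsilon(J)\,(x-y).$$

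Admissibility is preserved by composition on natural domains, and by rescaling $\Psi$ to $c\Psi(\cdot/c)$.

Suppose $\tilde\omega$ is $C^1$ on a convex open set, with $D\tilde\omega\in\mathcal V$ and $\|D\tilde\omega-J\|<\varepsilon$. Averaging along segments shows that $x\mapsto x-\Gamma\tilde\omega(x)$ is admissible for $\gamma\in K$. In particular, $g_t|_B$ is admissible for large $t$, whatever the errors are.

**(a) Shrinking the critical set.** For $\lambda\in(0,1)$, put $\Lambda_i=I-(1-\lambda)\sum_{j\le i}P_j$ for $0\le i\le n$. On $\Lambda_{i-1}B$, define

$$\psi_i(x)=x-\Gamma^i\Big(\Lambda_{i-1}^{-1}\,\omega(\Lambda_{i-1}^{-1}x)+\frac{1-\lambda}{\gamma_i^i}P_ix\Big).$$

The Jacobian of the expression in parentheses belongs to $\mathcal V$. Fix $\lambda$ close enough to $1$ that this Jacobian is within $\varepsilon$ of $J$. Then $\psi_i$ is admissible, and $\psi_i(\Lambda_{i-1}z)=\Lambda_iz$ for $z\in Z$.

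Thus $\psi_n\circ\dots\circ\psi_1$ equals $z\mapsto\lambda z$ on $Z$. Composing rescaled copies gives, for every $N$, an admissible map $\Psi_N$ defined near $Z$ with $\Psi_N(z)=\lambda^Nz$ on $Z$.

**(b) The local basin is null.** Fix $s$ such that $\gamma_t\in K$ for $t\ge s$. Put $F_t=g_{t-1}|_B\circ\dots\circ g_s|_B$. Let $A$ be the Borel set of points $x$ for which all $F_t(x)$ are defined and converge to a point of $Z$.

Suppose $A$ has positive measure. By (2), $V$ has rank $\ell$. Fubini's theorem gives $a\in\mathbb R^m$ such that $\{u\in\mathbb R^\ell:a+Vu\in A\}$ has positive measure. Egorov's theorem gives a subset $A'$ of positive measure on which $\operatorname{dist}(F_t(a+Vu),Z)\to0$ uniformly.

Given $N$, choose $t$ so large that $\Psi_N$ is defined and has norm below $2R\lambda^N$ on $F_t(a+VA')$. By admissibility and (2), the map

$$\Theta(u)=U\,\Psi_N\big(F_t(a+Vu)\big)$$

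is injective on its open domain and satisfies $|\det D\Theta|\ge1$. Consequently,

$$\operatorname{vol}_\ell(A')\le\operatorname{vol}_\ell(\Theta(A'))\le\big(4R\|U\|\lambda^N\big)^\ell .$$

Letting $N\to\infty$ gives a contradiction.

**(c) Passing to all initial points.** Countably many of the open balls of radius $R$ constructed above cover the $K$-unstable critical points. A trajectory converging to one of these points lies, at some time $s$, in the corresponding null set $A$.

By Assumption 1 and the inverse function theorem, each $g_t$ is a local diffeomorphism off a null set. Its preimages of null sets are therefore null. Pulling each $A$ back to time zero and taking a countable union proves (i). ∎

*Proof of Theorem 6(ii).* Fix a small $\delta'>0$. For each $k\ge1$, taking a power gives a product in $S_{\delta'/k}(J)$ of norm at most $1/2$. Delete factors with zero profile, and call the remaining sequence of pairs $(\Gamma,J')$ the $k$th *word*. Every player has a positive rate somewhere in each word. Otherwise its product would share a row with $I$.

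In stage $k$, repeat the $k$th word $N_k$ times. This defines $\Gamma_t$ and $J_t\to J$. Put

$$\Phi_t=(I-\Gamma_{t-1}J_{t-1})\cdots(I-\Gamma_0J_0),\qquad a_t=(t+1)^{-3},$$

$$y_t=\sum_{s\ge t}a_s\Gamma_s\mathbf 1,\qquad w_t=a_t\mathbf 1-Jy_t,\qquad r_t=\frac1{3\sqrt m}\min_{s\le t}a_s\operatorname{tr}\Gamma_s .$$

Since $K$ is bounded, $y_t$ and $w_t$ are $O(t^{-2})$. The coordinate sum of $y_t$ decreases to zero, dropping by $a_t\operatorname{tr}\Gamma_t$ at step $t$. Hence the closed balls $\bar B(y_t,r_t)$ are pairwise disjoint and miss $0$.

**(a) Choosing the stage lengths.** In stage $k$ we have $r_t\ge c_ka_t$, where $c_k>0$ depends only on the first $k$ words. Let $T_k$ be the start of that stage, and put $u_t=\|\Phi_t\|/a_t$.

Partial products of repetitions of a contracting word decay exponentially. Also $T_k+j+1\le(T_k+1)(j+1)$. Thus $u_t\le C_ku_{T_k}$ throughout stage $k$, with $C_k$ depending only on the $k$th word. Moreover, $u_{T_{k+1}}\to0$ as $N_k\to\infty$.

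Choose the $N_k$ successively so that $u_{T_{k+1}}\le c_{k+1}/C_{k+1}$, and so that each player's rates sum to at least $1$ in every stage. Then $\|\Phi_t\|\le r_t$ from stage 2 onward. For some $C_*$, therefore,

$$\|\Phi_t\|\le C_*r_t\qquad\text{for all }t.\tag{8}$$

**(b) Constructing the game.** For $E\in\mathcal V$, define a tuple $q^E$ of quadratic costs with game Jacobian $E$. In the general-sum class, take

$$q_i^E(x)=\tfrac12x_i^\top E_{ii}x_i+\sum_{j\ne i}x_i^\top E_{ij}x_j.$$

In the potential class, give every player $\frac12x^\top Ex$. In the zero-sum class, use $\pm\frac12x^\top\Sigma Ex$.

Fix a smooth function $\chi$ supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Define

$$(f_1,\dots,f_n)(x)=q^J(x)+\sum_t\chi\Big(\frac{x-y_t}{r_t}\Big)\,q^{J_t-J}(x-y_t).$$

The summands have disjoint supports. Their derivatives of order $j\le2$ are bounded by $Cr_t^{2-j}\|J_t-J\|$, where $C$ depends only on $\chi$ and the dimensions. Since $J_t\to J$, the series converges in $C^2$. The game belongs to the required class and has $\omega(0)=0$ and $D\omega(0)=J$. For small $\delta'$, it satisfies $\|D\omega-J\|\le\delta$ everywhere.

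On $B(y_t,r_t/2)$ we have $\omega(x)+w_t=a_t\mathbf 1+J_t(x-y_t)$. Hence

$$g_t(x)-y_{t+1}=(I-\Gamma_tJ_t)(x-y_t).$$

If $\|x_0-y_0\|<1/(2C_*)$, induction and (8) give $x_t-y_t=\Phi_t(x_0-y_0)$ and $\|x_t-y_t\|<r_t/2$ for every $t$. Thus $x_t\to0$. ∎

*Proof of Corollary 7.* For (a) and (b), apply Theorem 6(i) to the sets in Proposition 3 with $\delta=1,\frac12,\frac13,\dots$. The schedule is eventually in each set, and each point in question is unstable for one of them. Take the union of the exceptional null sets.

For (c), if $J_{22}=-D_2^2f$ has a negative eigenvalue, use (b) with $\theta_t=\gamma_{2,t}$ and $\gamma^*=(0,1)$. Otherwise $J_{22}\succ0$. The Schur complement in Proposition 4 then equals that of $D_2^2f$ in $D^2f$. It is symmetric, invertible and not positive definite, so it has a negative eigenvalue. Apply Proposition 4 with the same countable union. ∎

*Proof of Corollary 8.* Assumption 1 holds because $\bar\gamma L<1$. Proposition 5 and Theorem 6(i) give the first claim.

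For each $x$, the matrix $D^2\phi(x)+\lambda I$ fails to be block-nondegenerate for only finitely many $\lambda$. By Fubini's theorem, for almost every $\lambda$ the points where it fails form a null set. The image of this set under the $C^1$ map $x\mapsto-\nabla\phi(x)-\lambda x$ is null. For $b$ outside that image, none of these points is critical. ∎

*Proof of Corollary 9.* If $\|J'-J\|<\varepsilon/2$, then $S_{\varepsilon/2}(J')\subset S_\varepsilon(J)$. So $K$-instability is an open condition in $\mathcal V$, and the event in question is measurable. Condition on $(\gamma_t,w_t)_{t\ge0}$ and apply Theorem 6(i). ∎
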